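\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\def\bs{\boldsymbol}
\def\t{^{\top}}
\def\RR{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}

\begin{document}

\title{\textbf{Point Identification and Sharp Bounds for the Discount Factor in Dynamic Discrete Choice Models}}
\author{Claude}
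\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a stationary dynamic discrete choice model with $J$ states, linear restrictions on payoffs are known to leave at most $J-1$ discount factors, unless they leave a continuum. We show that $d$ overidentifying restrictions reduce to $d$ polynomials whose degrees \emph{sum} to at most $J-1$. For almost all transition matrices, at most $\lceil (J-1)/d\rceil$ discount factors then remain whenever the value function is not constant, and this bound is attained for every $J$ and $d$. Our main result allows arbitrary fixed transition matrices. In the logit model, two restrictions that pass a rank test point identify the discount factor at almost every parameter value, under a nondegeneracy condition. With binary choice, that condition holds if the choice probabilities differ across states, up to relabeling the actions. One restriction is not enough in general.
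\end{abstract}

\section{Introduction}

Applied researchers usually calibrate the discount factor $\beta$ of a dynamic discrete choice model, since choices carry no information about it when payoffs are unrestricted \citep{rust94,mt02}. Restrictions on payoffs help, but the available theorems typically deliver a finite set of candidates, and the bound on its size grows with the state space. A researcher who wants to estimate $\beta$ needs to know that there is only one candidate. This paper gives conditions on the restrictions and the transition matrices under which that is so.

\citet{ad20} show that an exclusion restriction identifies $\beta$ up to a discrete set, and \citet{adi25} bound the size of this set by the number of states $J$. The most general result is due to \citet{hks26}, henceforth HKS. They allow any linear restrictions on payoffs that satisfy a rank condition. Their Propositions 1 and 2 describe the identified set by one polynomial of degree at most $J$ for each overidentifying restriction, and conclude that it has at most $J-1$ points unless all the polynomials vanish. This bound is the same for one restriction as for a hundred. HKS observe that several polynomials may have few common roots, and they confirm point identification in examples by computing the roots.

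We strengthen their result in three ways. First, with no rank condition, we replace their polynomials by $d$ polynomials whose degrees add up to at most $J-1$, where $d$ is the number of overidentifying restrictions. The largest of these degrees is the exact worst-case size of a finite identified set (Proposition \ref{prop:canon}).

Second, for any restrictions that satisfy the rank condition of HKS and for almost all transition matrices, the bound falls from $J-1$ to $\lceil (J-1)/d\rceil$ (Proposition \ref{prop:sharp}). The new bound holds for any shock distribution and for every parameter value at which the value function is not constant. It is attained for every $J$ and $d$.

Third, we prove point identification for \emph{given} transition matrices (Proposition \ref{prop:point}). This is the main result. Transitions in applications are sparse or have a product form, so a statement about almost all transitions need not apply to them. We define an integer $m$, a difference of two ranks, that counts the overidentifying restrictions involving $\beta$. In a nondegenerate logit model, $m\ge2$ implies point identification at almost every parameter value. When $m=1$, identification can fail on an open set, and when $m=0$ it always fails. The difficulty is that the restricted payoffs may have far fewer than $J$ free parameters, so the value functions they generate fill only a thin curved subset of $\RR^J$. We show that this subset satisfies no polynomial identity beyond those forced by linear ones.

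\subsection{Related literature}

Like the papers above, we start from the inversion of \citet{hm93} in the form given by \citet{am11}. \citet{ad20} and HKS show that $\rho$-period finite dependence lowers the bound to $\rho$. The former obtain point identification when $\rho=1$ and in examples with a monotone moment condition. We require neither property. For payoffs that are linear in parameters, \citet{kssss18} reduce joint identification to a one-dimensional search over $\beta$ and argue that $\beta$ is generically identified. Proposition \ref{prop:point} gives a condition on the restrictions and transitions under which such a search has a unique solution almost everywhere. \citet{ad20comment} point out that a model can be identified at generic data and yet at no parameter value. All our generic statements concern primitives.

Two recent papers use other sources of variation. \citet{ll26a} identify $\beta$ almost surely in a game observed in several environments with randomized continuation offsets. \citet{ll26b} use changes in choice probabilities over time, and the order of their recurrence is governed by an observability matrix like the one in \eqref{eq:obs} below. We have one environment and time-invariant choice probabilities.

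Several of our tools are classical. The parametrization of observationally equivalent payoffs by the value function appears in \citet{ccs21}. Proposition \ref{prop:canon} applies Kronecker's canonical form \citep{gantmacher59}. That observability indices are generically as equal as possible is familiar from linear systems theory \citep{kailath80,wonham85}. One step in the proof of Proposition \ref{prop:point} is the theorem of \citet{ostrowski46} and \citet{kolchin68} on algebraic relations among integrals, which we reprove in the form we need. The conclusion that algebraic relations must come from linear ones is in the spirit of \citet{ax71}, although we do not use his theorem.

Section \ref{sec:set} describes the identified set and bounds its size. Section \ref{sec:point} treats point identification, Section \ref{sec:ex} contains examples, and Section \ref{sec:concl} concludes. Complete proofs are in the Appendix.

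\section{The Identified Set in Single-Agent Models}\label{sec:set}

We write $\bs I$, $\bs O$ and $\bs 1$ for an identity matrix, a zero matrix and a vector of ones. The rank, column space, null space and adjugate of $\bs A$ are $\rk\bs A$, $\col\bs A$, $\Ker\bs A$ and $\adj\bs A$. A vector is \emph{constant} if it is a multiple of $\bs 1$. A \emph{null} subset of a linear space has Lebesgue measure zero in that space.

\subsection{Framework and basic assumptions}

The model is that of HKS. There are $J\ge2$ states $x$ and $K\ge2$ actions $k$. Action $k$ pays $u_k(x)+\varepsilon_k$ and moves the state according to the $J\times J$ stochastic matrix $\bs Q_k$. Given the current state, the shock vector is independent of the past and has a known density with full support and finite mean. With discount factor $\beta\in[0,1)$, the ex ante value function is the unique solution of
\begin{equation}\label{eq:bellman}
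V(x)=E\big[\max_k\{v_k(x)+\varepsilon_k\}\,\big|\,x\big],\qquad \bs v_k=\bs u_k+\beta\bs Q_k\bs V .
\end{equation}
The data are the $\bs Q_k$ and the conditional choice probabilities (CCPs) $p_k(x)$. The CCPs determine $\bs\psi_k\coloneqq\bs V-\bs v_k$ \citep[Lemma 1]{am11}. Stack the $\bs u_k$, the $\bs\psi_k$ and the matrices $\bs I-\beta\bs Q_k$ over $k$ into $\bs U$, $\bs\Psi$ and $\bs Q(\beta)$. Then
\begin{equation}\label{eq:hm}
\bs U+\bs\Psi=\bs Q(\beta)\bs V .
\end{equation}
We denote the true discount factor by $\beta_0$.

\begin{assumption}\label{as:R}
The researcher knows an $r\times JK$ matrix $\bs R=[\bs R_1,\ldots,\bs R_K]$ of rank $r$, with $r\times J$ blocks $\bs R_k$, and a vector $\bs c$ such that the true payoff obeys $\bs R\bs U=\bs c$.
\end{assumption}

This covers normalizations, exclusion restrictions, homogeneity of known degree, zero cross-differences and linearity in parameters (HKS, Section 4). The \emph{identified set} $\cB$ consists of the $\beta\in[0,1)$ that generate the observed CCPs together with some payoff obeying the restrictions. Define
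\[
\bs A\coloneqq\sum_k\bs R_k,\qquad \bs B\coloneqq\sum_k\bs R_k\bs Q_k,\qquad \bs H(\beta)\coloneqq\bs R\bs Q(\beta)=\bs A-\beta\bs B,\qquad \bs y\coloneqq\bs R\bs\Psi+\bs c .
\]
Note that $\bs A\bs 1=\bs B\bs 1$, and that $\bs y=\bs H(\beta_0)\bs V$ by \eqref{eq:hm}.

\begin{lemma}\label{lem:pencil}
Under Assumption \ref{as:R}, $\cB=\{\beta\in[0,1):\bs y\in\col\bs H(\beta)\}$. The payoffs that go with $\beta\in\cB$ are $\bs Q(\beta)\bs V'-\bs\Psi$, where $\bs V'$ ranges over the solutions of $\bs H(\beta)\bs V'=\bs y$.
\end{lemma}

Two integers summarize the restrictions:
\begin{equation}\label{eq:dm}
d\coloneqq r-\max_\beta\rk\bs H(\beta),\qquad m\coloneqq\rk[\bs A,\bs B]-\max_\beta\rk\bs H(\beta).
\end{equation}
Here $d$ counts the overidentifying restrictions. Of these, $d-m=r-\rk[\bs A,\bs B]$ restrict the data in a way that does not involve $\beta$. Let $\cE$ be the set of $\beta\in[0,1)$ at which $\rk\bs H(\beta)$ is below its maximum. The rank condition of HKS (their Assumption 2) says that $\rk\bs H(\beta)=J$ on $[0,1)$, in which case $d=r-J$ and $\cE$ is empty.

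\subsection{Identifying polynomials of minimal degree}

For $\eta\ge0$, let $\bs L_\eta(\beta)$ be the $(\eta+1)\times\eta$ matrix with $-\beta$ in positions $(j,j)$, ones in positions $(j+1,j)$, and zeros elsewhere. A block $\bs L_0$ stands for a zero row. Kronecker's theorem \citep[Chapter XII]{gantmacher59} provides real nonsingular matrices $\bs S$ and $\bs T$, not depending on $\beta$, such that
\begin{equation}\label{eq:kron}
\bs S\bs H(\beta)\bs T=\diag\big(\bs L_{\eta_1}(\beta),\ldots,\bs L_{\eta_d}(\beta),\ \bs L_{\epsilon_1}(\beta)\t,\ldots,\bs L_{\epsilon_e}(\beta)\t,\ \bs N(\beta)\big).
\end{equation}
The block $\bs N(\beta)$ is square and affine in $\beta$, its determinant is not identically zero, and any of the three kinds of block may be absent. The \emph{left minimal indices} $\eta_1\ge\cdots\ge\eta_d\ge0$ are uniquely determined by $\bs R$ and the transitions. Let $\bs S_i$ contain the $\eta_i+1$ rows of $\bs S$ that belong to the $i$th block, and set
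\[
\bs w_i(\beta)\t\coloneqq(1,\beta,\ldots,\beta^{\eta_i})\bs S_i,\qquad h_i(\beta)\coloneqq\bs w_i(\beta)\t\bs y,\qquad i=1,\ldots,d .
\]
The polynomial $h_i$ is known from the data and has degree at most $\eta_i$.

\begin{proposition}\label{prop:canon}
Let Assumption \ref{as:R} hold.
\begin{enumerate}
\item[(a)] Every $\beta\in\cB$ is a common root of $h_1,\ldots,h_d$, and every common root in $[0,1)\setminus\cE$ belongs to $\cB$.
\item[(b)] Exactly $m$ of the indices are positive, and $\eta_1+\cdots+\eta_d+|\cE|\le J-1$.
\item[(c)] If every $h_i$ is identically zero, then $\cB\supseteq[0,1)\setminus\cE$. Otherwise
\[
|\cB|\le\min\{\eta_i:h_i\not\equiv0\}\le\eta_1\le J-m ,
\]
and $|\cB|\le\lfloor(J-1)/m\rfloor$ if none of $h_1,\ldots,h_m$ is identically zero.
\item[(d)] Suppose $m\ge1$, and fix $\bs R$, the transitions and the CCPs. Any set of $\eta_1$ points in $[0,1)$ is the identified set for some $\bs c$.
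\end{enumerate}
\end{proposition}

\textit{Proof sketch.} The block $\bs L_\eta(\beta)$ imposes one equation of degree $\eta$ and uses up $\eta$ of the $J$ columns. One further column is lost because $\bs H(1)\bs 1=\bs 0$. See Appendix \ref{app:canon}.

\medskip

The polynomials have a simple form in terms of the true value function. Since $\bs w_i(\beta)\t\bs H(\beta)=\bs 0\t$ and $\bs H(\beta_0)=\bs H(\beta)+(\beta-\beta_0)\bs B$,
\begin{equation}\label{eq:factor}
h_i(\beta)=(\beta-\beta_0)\,g_i(\beta;\bs V),\qquad g_i(\beta;\bs V)\coloneqq\bs w_i(\beta)\t\bs B\bs V .
\end{equation}
By \eqref{eq:kron}, $g_i$ has degree at most $\eta_i-1$, and its coefficients are the $\eta_i$ entries of $\bs T^{-1}\bs V$ in the $i$th block. The coefficients of $g_1,\ldots,g_m$ are therefore \emph{linearly independent linear forms in} $\bs V$. They vanish at $\bs V=\bs 1$, because $0=\bs w_i(\beta)\t\bs H(\beta)\bs 1=(1-\beta)g_i(\beta;\bs 1)$.

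\subsection{A sharp bound under generic transitions}

We now impose the rank condition of HKS, but only at $\beta=0$.

\begin{assumption}\label{as:A}
$\rk\bs A=J$ and $r>J$.
\end{assumption}

Then $d=r-J$. Fix a nonsingular $\bs E$, depending only on $\bs R$, that satisfies the first equation below, and let the second define the $J\times J$ matrix $\bs F$ and the $d\times J$ matrix $\bs C$:
\begin{equation}\label{eq:obs}
\bs E\bs A=\begin{bmatrix}\bs I\\ \bs O\end{bmatrix},\qquad
\bs E\bs B=\begin{bmatrix}\bs F\\ \bs C\end{bmatrix},\qquad
n\coloneqq\left\lceil\frac{J-1}{d}\right\rceil,\qquad
\mathcal O\coloneqq\begin{bmatrix}\bs C\\ \bs C\bs F\\ \vdots\\ \bs C\bs F^{n-1}\end{bmatrix}.
\end{equation}
We have $\bs F\bs 1=\bs 1$ and $\bs C\bs 1=\bs 0$, so $\rk\mathcal O\le J-1$. Let $\bs s(\bs U)$ be the static surplus, with entries $E[\max_k\{u_k(x)+\varepsilon_k\}\mid x]$.

\begin{proposition}\label{prop:sharp}
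Let Assumptions \ref{as:R} and \ref{as:A} hold.
\begin{enumerate}
\item[(a)] $\rk\mathcal O=J-1$ for almost all stochastic matrices $(\bs Q_1,\ldots,\bs Q_K)$.
\item[(b)] Suppose $\rk\mathcal O=J-1$. Then $|\cB|\le\lceil(J-1)/d\rceil$ if $\bs V$ is not constant, and $\cB=[0,1)$ if it is.
\item[(c)] Take any $\bs U$ with $\bs R\bs U=\bs c$ and $\bs s(\bs U)$ not constant, and any distinct $\beta_1,\ldots,\beta_n\in[0,1)$. There are strictly positive transition matrices with $\rk\mathcal O=J-1$ at which the data generated by $(\beta_1,\bs U)$ have $\cB=\{\beta_1,\ldots,\beta_n\}$.
\item[(d)] If, in (c), $d=1$ and all $\beta_j>0$, then $|\cB|=J-1$ for all discount factors, admissible payoffs and transitions near those in (c).
\end{enumerate}
\end{proposition}

\textit{Proof sketch.} The rank of $\mathcal O$ equals $\sum_i\min(n,\eta_i)$, so (b) follows from Proposition \ref{prop:canon}. For (c), we perturb a model in which actions do not affect the state, choosing the perturbation so that $\beta_2,\ldots,\beta_n$ solve the identifying equations. The value function itself moves with the perturbation, and a fixed point argument closes the construction. See Appendix \ref{app:sharp}.

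\medskip

Thus the bound of HKS is best possible with one overidentifying restriction, while two restrictions generically halve it, up to rounding. With $d\ge J-1$ and $\rk\mathcal O=J-1$, the discount factor is point identified at every parameter value with a nonconstant value function.

\section{Point Identification with Given Transitions}\label{sec:point}

From here on the transition matrices are fixed and arbitrary, and Assumption \ref{as:A} is not needed. If $m\ge2$, a false discount factor must be a common root of $g_1$ and $g_2$ in \eqref{eq:factor}, which forces $\bs V$ to satisfy a nontrivial polynomial equation. We must show that the model does not satisfy such an equation identically.

\subsection{Polynomial identities in the logit model}

\begin{assumption}\label{as:logit}
The shocks are independent standard type-I extreme value variables.
\end{assumption}

Let the true payoff range over a linear subspace $\cU\subseteq\RR^{JK}$. At each $\bs U\in\cU$, the researcher imposes the correct restriction, with $\bs c=\bs R\bs U$, and need not know $\cU$. The leading case is $\cU=\Ker\bs R$. Another is a line, along which only the size of the payoffs relative to the shocks varies.

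It is convenient to center all quantities across actions. Put $\bar{\bs Q}\coloneqq K^{-1}\sum_k\bs Q_k$ and $\cZ\coloneqq\{\bs\lambda\in\RR^{JK}:\sum_k\bs\lambda_k=\bs 0\}$. We identify $\bs U$ with the pair $(\bs\delta,\bs\lambda)\in\RR^J\times\cZ$, where $\bs\delta\coloneqq K^{-1}\sum_k\bs u_k$ and $\bs\lambda_k\coloneqq\bs u_k-\bs\delta$. Define $\bs f:\cZ\to\RR^J$ and the blocks of the linear map $\bs G(\beta):\RR^J\to\cZ$ by
\[
f_x(\bs\lambda)\coloneqq\log\Big(K^{-1}\sum_ke^{\lambda_k(x)}\Big),\qquad
\bs G_k(\beta)\coloneqq\beta(\bs Q_k-\bar{\bs Q})(\bs I-\beta\bar{\bs Q})^{-1}.
\]
With $\gamma$ denoting Euler's constant, let
\[
\bs t\coloneqq(\bs I-\beta\bar{\bs Q})\bs V-(\gamma+\log K)\bs 1,\qquad \bs\ell_k\coloneqq\bs v_k-K^{-1}\sum_j\bs v_j .
\]
The Bellman equation $V(x)=\gamma+\log\sum_ke^{v_k(x)}$ is then equivalent to
\begin{equation}\label{eq:t}
\bs t=\bs\delta+\bs f(\bs\ell),\qquad \bs\ell=\bs\lambda+\bs G(\beta)\bs t .
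\end{equation}
Write $\bs t(\beta,\bs U)$ and $\bs\ell(\beta,\bs U)$ for the solution. Up to an additive constant, $t(x)$ is the average over actions of $u_k(x)-\log p_k(x)$.

\begin{lemma}[Polynomial identities come from linear ones]\label{lem:closure}
Let Assumption \ref{as:logit} hold, and let $P$ be a real polynomial with $P(\beta,\bs t(\beta,\bs U))=0$ on $[0,1)\times\cU$. Then there are linear subspaces $\cD\subseteq\RR^J$ and $\cL\subseteq\cZ$ such that
(a) $\bs f(\cL)\subseteq\cD$;
(b) $\bs t(\beta,\bs U)\in\cD$ and $\bs\ell(\beta,\bs U)\in\cL$ on $[0,1)\times\cU$; and
(c) $P$ vanishes on all of $\RR\times\cD$.
\end{lemma}

\textit{Proof sketch.} Take a largest subspace of payoffs on which the identity holds, and expand in powers of $\beta$. The coefficients are polynomials in the static surplus and the static choice probabilities. Since the former is transcendental over the latter, the identity survives the addition of suitable payoffs that are common to all actions. Payoffs of this kind and of size $\beta^{-j}$ move the choice probabilities through the $j$-period-ahead transitions, which enlarges the subspace again. Maximality then forces the subspace to be invariant under \eqref{eq:t}. See Appendix \ref{app:closure}.

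\medskip

It therefore suffices to exclude linear identities.

\begin{assumption}[Nondegeneracy]\label{as:span}
The vectors $\bs 1$ and $\bs t(\beta,\bs U)$, for $(\beta,\bs U)\in[0,1)\times\cU$, span $\RR^J$.
\end{assumption}

Call distinct states $x$ and $x'$ \emph{twins} if there is a permutation $\pi$ of the actions such that $p_k(x)=p_{\pi(k)}(x')$ for all $k$ and all $(\beta,\bs U)\in[0,1)\times\cU$. The data can rule out twins: it is enough that the observed CCP vectors at different states are not rearrangements of one another.

\begin{lemma}\label{lem:twins}
Let Assumption \ref{as:logit} hold, and suppose that no two states are twins. Then Assumption \ref{as:span} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $K=2$.
\item[(b)] $K\ge3$ and, at every state with at most one exception, the $K-1$ log odds $\log(p_k(x)/p_K(x))$ are linearly independent over the rationals as functions on $[0,1)\times\cU$.
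\end{enumerate}
\end{lemma}

The independence in (b) holds at $x$ whenever $\cU$ leaves the $K-1$ differences $u_k(x)-u_K(x)$ free at that state, as one sees by setting $\beta=0$. Restrictions that link different states are allowed.

\subsection{Identification of $\beta$ by two restrictions}

\begin{proposition}\label{prop:point}
Fix any transition matrices and any $\bs R$, and let Assumptions \ref{as:R}, \ref{as:logit} and \ref{as:span} hold. There is a set $\mathcal N\subset[0,1)$ with no limit point in $[0,1)$ such that, for every $\beta_0\in[0,1)\setminus\mathcal N$ and all $\bs U\in\cU$ outside a closed null set that may depend on $\beta_0$, the following hold.
\begin{enumerate}
\item[(a)] If $m\ge2$, then $\cB=\{\beta_0\}$. The payoff is also point identified if $\rk\bs H(\beta_0)=J$.
\item[(b)] If $m=1$, then $h_1$ has exactly $\eta_1$ distinct complex roots. All of its roots in $[0,1)\setminus\cE$ belong to $\cB$, and $\cB=\{\beta_0\}$ if $\eta_1=1$.
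\end{enumerate}
If $m=0$, then $\cB\supseteq[0,1)\setminus\cE$ at every parameter value. In all cases the exceptional pairs $(\beta_0,\bs U)$ lie in a closed null subset of $[0,1)\times\cU$.
\end{proposition}

\textit{Proof sketch.} If the resultant of $g_1$ and $g_2$ vanished at every parameter value, Lemma \ref{lem:closure} would make it the zero polynomial in $\bs V$. It is not, because $g_1$ and $g_2$ have independent coefficients. Analyticity does the rest. See Appendix \ref{app:point}.

\medskip

The threshold $m=2$ cannot be lowered. For every $J\ge3$, Proposition \ref{prop:sharp}(d) gives models with $m=1$ in which identification fails on an open set.

When $\bs c=\bs 0$, Proposition \ref{prop:point} with $\cU=\Ker\bs R$ covers almost every admissible payoff. When $\bs c\neq\bs 0$, the space $\cU$ must contain payoffs of all scales, so the conclusion holds for almost every ratio of $\bs c$ to the scale of the shocks. In binary choice, nothing other than this scale and the discount factor needs to be generic.

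\begin{corollary}\label{cor:binary}
Let $K=2$ and $m\ge2$. Fix any payoff $\bs U$ with $\bs R\bs U=\bs c$, and let the shocks be logit with known scale $\kappa>0$. Suppose that, at one value of $(\beta_0,\kappa)$, we have $p_1(x)\notin\{p_1(x'),1-p_1(x')\}$ for all $x\ne x'$. Then $\cB=\{\beta_0\}$ for all $(\beta_0,\kappa)$ outside a closed null subset of $[0,1)\times(0,\infty)$.
\end{corollary}

\begin{proof}
The model is equivalent to one with unit scale, payoff $\bs U/\kappa$ and restriction vector $\bs c/\kappa$. Apply Lemma \ref{lem:twins}(a) and Proposition \ref{prop:point} to $\cU=\spn\{\bs U\}$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Known $\bs u_K$]\label{ex:known}
Suppose $\bs u_K$ is known and there are $d$ further restrictions $\sum_{k<K}\bs R_{2k}\bs u_k=\bs c_2$. In \eqref{eq:obs} we can take
\[
\bs F=\bs Q_K,\qquad \bs C=\sum_{k<K}\bs R_{2k}(\bs Q_k-\bs Q_K),
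\]
and \eqref{eq:dm} gives $m=\rk\bs C$. The exclusion restriction $u_k(x)=u_l(x')$ contributes the row $\bs Q_k(x)-\bs Q_K(x)-\bs Q_l(x')+\bs Q_K(x')$ to $\bs C$, where $\bs Q_k(x)$ is row $x$ of $\bs Q_k$. This is the vector in the rank condition of \citet{ad20}. Proposition \ref{prop:point} asks for two such vectors that are linearly independent.
\end{example}

\begin{example}[Accumulation of experience]
Let the states be $1,\ldots,J$, with $K=2$, $\bs u_2=\bs 0$ and logit shocks. At each $x<J$, action 1 raises the state by one with positive probability and never by more. Action 2 never raises it. Depreciation is arbitrary, so finite dependence need not hold. Impose $u_1(x_1)=u_1(x_2)=u_1(x_3)$ at three states below $J$, no two of them adjacent, and take $\cU=\Ker\bs R$.

For $x<J$, row $x$ of $\bs Q_1-\bs Q_2$ has its last nonzero entry in column $x+1$. These rows are thus linearly independent, and $m=2$. At $\beta=0$ the log odds equal $\bs u_1$, so twins would have to be two of the restricted states, say $x>x'$, with identical CCPs. The derivative of the log odds in $\beta$ at zero is $(\bs Q_1-\bs Q_2)\bs s(\bs U)$. Its difference between $x$ and $x'$ is strictly increasing in the free parameter $u_1(x+1)$. Hence there are no twins, and $\beta$ is point identified at almost every parameter value, for every $J$ and all transitions of this form. The bound of HKS is $J-1$.
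\end{example}

\begin{example}[An irrelevant state variable]
Assumption \ref{as:span} cannot simply be dropped. Let $x=(w,z)$, $K=2$, $\bs u_2=\bs 0$ and $\bs Q_k=\bs Q_k^w\otimes\bs\Pi$, and impose that $u_1$ does not depend on $z$. By Example \ref{ex:known}, $m$ is the rank of $\bs Q_1^w-\bs Q_2^w$ times the dimension spanned by the differences of the rows of $\bs\Pi$, which can be large. Yet the CCPs do not depend on $z$, so states with the same $w$ are twins. The data are those of a model in $w$ alone with $\bs u_1$ unrestricted, and $\cB=[0,1)$.
\end{example}

\begin{remark}[Dynamic games]
Lemma 3 of HKS reduces each firm's identification problem in a dynamic game to a single-agent problem with linear restrictions on expected payoffs. Proposition \ref{prop:canon} therefore applies firm by firm. In the three-firm example of their Section 7, exchangeability with an unrestricted scrap value yields ten polynomials, each of degree at most $24$. These can be replaced by ten polynomials whose degrees total at most $23$. We do not claim Proposition \ref{prop:point} for equilibria, since rivals' strategies change with a firm's payoffs.
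\end{remark}

\section{Conclusion}\label{sec:concl}

The overidentifying restrictions of a dynamic discrete choice model share a total degree of at most $J-1$. For almost all transitions this yields the sharp bound $\lceil(J-1)/d\rceil$ on the number of discount factors. For any given transitions, two restrictions that involve the discount factor point identify it at almost every parameter value of a nondegenerate logit model. The proof of the latter result uses the logit form, and its extension to other shock distributions and to equilibria of games remains open.

\appendix

\section{Proofs of Propositions and Lemmas}

\subsection{Proof of Lemma \ref{lem:pencil}}

If $(\beta,\bs U')$ generates the observed CCPs, then $\bs U'=\bs Q(\beta)\bs V'-\bs\Psi$ for its value function $\bs V'$, by \eqref{eq:hm}. Conversely, define $\bs U'$ in this way from an arbitrary $\bs V'$. Then $\bs u_k'+\beta\bs Q_k\bs V'=\bs V'-\bs\psi_k=\bs v_k+(\bs V'-\bs V)$, where $\bs v_k$ and $\bs V$ are the true values. At each state, all actions are shifted by the same amount. The choice probabilities are therefore unchanged, and the expected maximum is $V'(x)$, so $\bs V'$ solves \eqref{eq:bellman} at $(\beta,\bs U')$. Finally, $\bs R\bs U'=\bs c$ is the same as $\bs H(\beta)\bs V'=\bs y$. \qed

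\subsection{Proof of Proposition \ref{prop:canon}}\label{app:canon}

For every $\beta$, the matrix $\bs L_\eta(\beta)$ has rank $\eta$ and its left null space is spanned by $(1,\beta,\ldots,\beta^\eta)$. The transposed blocks have full row rank. Hence the number of blocks $\bs L_{\eta_i}$ is indeed the $d$ of \eqref{eq:dm}, and $\cE$ is the set of roots of $\det\bs N$ in $[0,1)$.

(a) By \eqref{eq:kron}, $\bs y\in\col\bs H(\beta)$ if and only if all $h_i(\beta)$ vanish and the last block of $\bs S\bs y$ lies in $\col\bs N(\beta)$. The second requirement is automatic for $\beta\in[0,1)\setminus\cE$.

(b) In every block other than $\bs L_0$, the two coefficient matrices placed side by side have full row rank. So $r-\rk[\bs A,\bs B]$ is the number of zero indices, and $m$ indices are positive. Let $\bs N$ have order $n_0$. Counting columns gives $J=\sum_i\eta_i+\sum_j(\epsilon_j+1)+n_0$, and $|\cE|\le n_0$. This proves the inequality if $e\ge1$. If $e=0$, then $\bs H(1)\bs 1=\bs 0$ and the injectivity of the $\bs L_{\eta_i}(1)$ imply $\det\bs N(1)=0$. In that case $|\cE|\le n_0-1$, and the inequality follows again.

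(c) The first claim follows from (a). A nonzero $h_i$ has at most $\eta_i$ roots, one of which is $\beta_0$, so $m\ge1$. By (b), $\eta_1+(m-1)\le J-1$ and $m\eta_m\le J-1$.

(d) Choose $\bs y$ so that the first block of $\bs S\bs y$ lists the coefficients of the monic polynomial with the given roots and all other blocks are zero. By the proof of (a), these roots are exactly the $\beta$ with $\bs y\in\col\bs H(\beta)$. Set $\bs c=\bs y-\bs R\bs\Psi$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\textit{Part (b).} We compute in two ways the dimension of the space of polynomial vectors $\bs w(\beta)$ of degree at most $n-1$ with $\bs w(\beta)\t\bs H(\beta)\equiv\bs 0\t$. By \eqref{eq:kron}, these are the sums $\sum_iq_i(\beta)\bs w_i(\beta)$ with polynomials $q_i$ of degree at most $n-1-\eta_i$. The dimension is thus $\sum_i\max(n-\eta_i,0)$.

Alternatively, write $\bs w(\beta)\t=\sum_{j<n}\beta^j(\bs a_j\t,\bs b_j\t)\bs E$. Matching powers of $\beta$ gives $\bs a_0=\bs 0$ and $\bs a_j\t=\bs a_{j-1}\t\bs F+\bs b_{j-1}\t\bs C$ for $j=1,\ldots,n$, with $\bs a_n=\bs 0$. The $\bs b_j$ determine the $\bs a_j$ and are subject only to $\sum_{j<n}\bs b_j\t\bs C\bs F^{n-1-j}=\bs 0\t$. The dimension is therefore also $dn-\rk\mathcal O$. Hence
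\[
\rk\mathcal O=\sum_{i=1}^d\min(n,\eta_i).
\]
If this equals $J-1$, Proposition \ref{prop:canon}(b) gives $\eta_i\le n$ for all $i$, $\sum_i\eta_i=J-1$ and $\cE=\emptyset$. The coefficients of the $g_i$ in \eqref{eq:factor} are then $J-1$ independent linear forms in $\bs V$ that vanish at $\bs 1$. So all $h_i$ vanish identically if and only if $\bs V$ is constant. Now apply Proposition \ref{prop:canon}(c).

\medskip
\textit{Parts (a) and (c).} Let $N=J-1$, and let $\bs s$ be a nonconstant vector, equal to $\bs s(\bs U)$ in part (c). Choose $\bs F_0$ with $\bs F_0\bs 1=\bs 0$ such that $\bs 1,\bs s,\bs F_0\bs s,\ldots,\bs F_0^{N-1}\bs s$ is a basis of $\RR^J$. Put $\bs F=J^{-1}\bs 1\bs 1\t+\epsilon\bs F_0$, with $\epsilon>0$ so small that $\bs F$ is a strictly positive stochastic matrix. Call $\bs z$ \emph{cyclic} if $\bs 1,\bs z,\bs F\bs z,\ldots,\bs F^{N-1}\bs z$ is a basis. The vector $\bs s$ is cyclic. The cyclic vectors form an open set that is preserved by $(\bs I-\beta\bs F)^{-1}$ for $\beta\in[0,1)$.

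Let $\nu_i=\min(in,N)-1$ for $i=1,\ldots,d$, so that $\nu_i\ge n-1$ and $\nu_d=N-1$. For cyclic $\bs z$, let $\bs C(\bs z)$ be the $d\times J$ matrix whose $i$th row extracts the coordinate on $\bs F^{\nu_i}\bs z$ in the above basis. It is continuous in $\bs z$, and $\bs C(\bs z)\bs 1=\bs 0$.

We claim that the pair $(\bs F,\bs C(\bs z))$ has $\rk\mathcal O=N$. Suppose $\bs v=a\bs 1+\sum_{l<N}a_l\bs F^l\bs z$ satisfies $\bs C(\bs z)\bs F^j\bs v=\bs 0$ for $j=0,\ldots,n-1$. If $a_l=0$ for all $l\ge N-j$, which is vacuous for $j=0$, then the coordinate of $\bs F^j\bs v$ on $\bs F^{\nu_i}\bs z$ is $a_{\nu_i-j}$. So $a_{\nu_i-j}=0$ for all $i$, and in particular $a_{N-1-j}=0$. By induction on $j$, $a_{\nu_i-j}=0$ for all $i$ and all $j<n$. These indices cover $0,\ldots,N-1$, so $\bs v$ is constant, which proves the claim.

For $\tau>0$, define transitions by
\begin{equation}\label{eq:construct}
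\begin{bmatrix}\bs Q_1\\ \vdots\\ \bs Q_K\end{bmatrix}
=\begin{bmatrix}\bs F\\ \vdots\\ \bs F\end{bmatrix}
+\tau\bs R\t(\bs R\bs R\t)^{-1}\bs E^{-1}\begin{bmatrix}\bs O\\ \bs C(\bs z)\end{bmatrix}.
\end{equation}
The rows sum to one, and the entries are positive for small $\tau$. The blocks of $\bs E\bs B$ are $\bs F$ and $\tau\bs C(\bs z)$, so $\rk\mathcal O=J-1$. Some minor of $\mathcal O$ of order $J-1$ is therefore a nonzero polynomial on the affine space of matrices with unit row sums. This proves (a).

Next, $\bs y=\bs H(\beta)\bs V+(\beta-\beta_0)\bs B\bs V$. Thus $\beta\ne\beta_0$ belongs to $\cB$ if and only if some $\bs v$ satisfies $\bs F\bs V=(\bs I-\beta\bs F)\bs v$ and $\bs C\bs V=-\beta\bs C\bs v$. Whenever $\bs I-\beta\bs F$ is invertible, this reads
\begin{equation}\label{eq:crit}
\bs C(\bs I-\beta\bs F)^{-1}\bs V=\bs 0 .
\end{equation}
At $\tau=0$, the value function of $(\beta_1,\bs U)$ is $\bs V^0=(\bs I-\beta_1\bs F)^{-1}\bs s$, which is cyclic. Take a closed ball around $\bs V^0$ consisting of cyclic vectors. For $\bs V$ in the ball, put $\bs z(\bs V)=\prod_{j=2}^n(\bs I-\beta_j\bs F)^{-1}\bs V$. For $j=2,\ldots,n$, the vector $(\bs I-\beta_j\bs F)^{-1}\bs V$ is a combination of $\bs F^l\bs z(\bs V)$ with $l\le n-2$. It is therefore annihilated by $\bs C(\bs z(\bs V))$.

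Map $\bs V$ to the value function of $(\beta_1,\bs U)$ under \eqref{eq:construct} with $\bs z=\bs z(\bs V)$. The solution of the contraction \eqref{eq:bellman} is continuous in the primitives. Hence this map is continuous, and it converges to $\bs V^0$ uniformly on the ball as $\tau\to0$. For small $\tau>0$ it has a fixed point, by Brouwer's theorem. At the corresponding transitions, \eqref{eq:crit} holds at $\beta_2,\ldots,\beta_n$, and the value function is cyclic and so not constant. Thus $\cB\supseteq\{\beta_1,\ldots,\beta_n\}$, and (b) gives equality.

\medskip
\textit{Part (d).} Here $n=J-1$. The polynomial $\bs C\adj(\bs I-\beta\bs F)\bs V$ has degree at most $J-1$, and it is nonzero by \eqref{eq:crit} because $\cB$ is finite. It vanishes at $\beta_2,\ldots,\beta_n$. It also vanishes at $1$, since the columns of $\adj(\bs I-\bs F)$ lie in $\Ker(\bs I-\bs F)=\spn\{\bs 1\}$. These $J-1$ roots are therefore simple. After a small change in the primitives, there are still roots near $\beta_2,\ldots,\beta_n$, at which $\bs I-\beta\bs F$ is invertible. With the true discount factor they give $J-1$ points of $\cB$. The conditions of (b) are open, so there are no others. \qed

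\subsection{Two auxiliary lemmas}

Let $\cW$ be a finite-dimensional real vector space, and let $\bs\delta:\cW\to\RR^J$ and $\bs\lambda:\cW\to\cZ$ be linear maps. Let $\Gamma$ be the additive group generated by the linear forms $\lambda_k(x)$ on $\cW$. It is free abelian of finite rank. The functions $e^\alpha$, $\alpha\in\Gamma$, are linearly independent, so their real span $\mathcal A$ is a ring of Laurent polynomials. In particular, $\mathcal A$ has unique factorization, and its units are the nonzero multiples of the $e^\alpha$.

Let $\mathbb F$ be the fraction field of $\mathcal A$, viewed inside the fraction field of the real-analytic functions on $\cW$. It is closed under every directional derivative $\partial$. It contains $Z_x\coloneqq\sum_ke^{\lambda_k(x)}$ and the static choice probabilities $q_k(x)\coloneqq e^{\lambda_k(x)}/Z_x$. We collect the latter in $\bs q(\bs\lambda)$.

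\begin{lemma}\label{lem:poles}
Let $\zeta$ be an affine function on $\cW$ plus $\sum_x\mu_x\log Z_x$, with real $\mu_x$. For irreducible $\phi\in\mathcal A$, let $n_x(\phi)$ be its multiplicity in $Z_x$. If $\zeta\in\mathbb F$, then $\sum_x\mu_xn_x(\phi)=0$ for every $\phi$, and $\zeta$ is a constant function.
\end{lemma}

\begin{proof}
An irreducible $\phi$ has at least two terms. Choose a direction $\partial$ in which two of its exponents have different slopes. Then $\phi$ does not divide $\partial\phi$. Indeed, every exponent of $\partial\phi$ is an exponent of $\phi$. If $\partial\phi=a\phi$ with $a\in\mathcal A$, comparing highest and lowest terms in a lexicographic order on $\Gamma$ shows that $a$ is a real number. This contradicts the choice of $\partial$.

Write $\nu(\phi)=\sum_x\mu_xn_x(\phi)$. Factoring the $Z_x$ gives, for every direction,
\begin{equation}\label{eq:logder}
\partial\zeta=\text{constant}+\sum_\phi\nu(\phi)\,\partial\phi/\phi ,
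\end{equation}
where the sum is over pairwise nonassociate irreducibles. If $\zeta$ had a pole of order $j\ge1$ at some $\phi$, then its derivative in the direction chosen above would have a pole of order $j+1$, contrary to \eqref{eq:logder}. So $\zeta\in\mathcal A$, and every $\partial\zeta$ is free of poles. By \eqref{eq:logder}, all $\nu(\phi)$ vanish and every $\partial\zeta$ is constant. The derivative of an element of $\mathcal A$ has no constant term, so every $\partial\zeta$ is zero.
\end{proof}

\begin{lemma}\label{lem:static}
Let $\Phi$ be a real polynomial with $\Phi\big(\bs\delta(w),\bs f(\bs\lambda(w)),\bs q(\bs\lambda(w))\big)=0$ for all $w\in\cW$. Then $\Phi(\bs a,\bs z,\bs q(\bs b))=0$ for all $\bs a\in\bs\delta(\cW)$, $\bs z\in\spn\bs f(\bs\lambda(\cW))$ and $\bs b\in\bs\lambda(\cW)$.
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_h$ be the coordinates of $\bs\delta(w)$ in a basis of $\bs\delta(\cW)$, followed by the coordinates of $\bs f(\bs\lambda(w))$ in a basis of $\spn\bs f(\bs\lambda(\cW))$. Each of these two groups of functions on $\cW$ is linearly independent. The first group is linear. The second has zero derivative at the origin, because $\sum_k\bs\lambda_k=\bs 0$. So all $h$ functions are linearly independent. They vanish at the origin, and all $\partial z_i$ lie in $\mathbb F$.

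We show, by the Ostrowski--Kolchin argument, that the $z_i$ are algebraically independent over $\mathbb F$. Suppose not. Among the nonzero polynomials over $\mathbb F$ in $X_1,\ldots,X_h$ that vanish at $(z_1,\ldots,z_h)$, choose one with the smallest leading monomial in graded lexicographic order, and with leading coefficient one. Denote its coefficients by $a_M$, where $M$ runs over monomials. Applying any $\partial$ to the relation gives a relation without the leading monomial or any larger one, so all coefficients of the new relation vanish. In the top degree, this says that the $a_M$ are real constants.

Now let $M$ be the leading monomial divided by one of its variables. The coefficient of $M$ in the new relation is $\partial a_M+\sum_ic_i\,\partial z_i$, where $c_i=(1+\deg_{X_i}M)\,a_{MX_i}$. The $c_i$ are real, do not depend on $\partial$, and are not all zero. Hence $a_M+\sum_ic_iz_i$ is constant, and $\sum_ic_iz_i\in\mathbb F$. By Lemma \ref{lem:poles}, $\sum_ic_iz_i$ is constant, and so it is zero. This contradicts linear independence.

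Finally, write $\Phi$ as a polynomial in the coordinates, with coefficients that are polynomials in $\bs q(\bs\lambda(w))$. These coefficients lie in $\mathbb F$, so they all vanish on $\cW$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:closure}}\label{app:closure}

For $|\beta|<1$, the logit Bellman operator is an analytic contraction. By the implicit function theorem, the unique solution $\bs t(\beta,\bs\delta,\bs\lambda)$ of \eqref{eq:t} is real analytic on $(-1,1)\times\RR^J\times\cZ$. Put $\bs\sigma(\beta,\bs\lambda)\coloneqq\bs t(\beta,\bs 0,\bs\lambda)$. Uniqueness gives
\begin{equation}\label{eq:shift}
\bs t(\beta,\bs\delta,\bs\lambda)=\bs\delta+\bs\sigma(\beta,\bs\lambda+\bs G(\beta)\bs\delta),\qquad \bs\sigma(\beta,\bs 0)=\bs 0 .
\end{equation}
Expand $\bs G(\beta)=\sum_{i\ge1}\beta^i\bs G^{(i)}$, which converges for $|\beta|<1$. We use the following fact.
\begin{enumerate}
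\item[($*$)] Let $\bs\xi(\beta)\in\cZ$ be analytic with $\bs\xi(0)=\bs 0$. Each Taylor coefficient of $\bs t(\beta,\bs\delta,\bs\lambda+\bs\xi(\beta))$ at $\beta=0$ is a fixed polynomial in $\bs\delta+\bs f(\bs\lambda)$, $\bs q(\bs\lambda)$ and the Taylor coefficients of $\bs\xi$.
\end{enumerate}
To see this, expand \eqref{eq:t} as
\[
\bs t=\bs\delta+\bs f(\bs\lambda)+\sum_{l\ge1}\frac1{l!}D^l\bs f(\bs\lambda)\big[\bs\xi(\beta)+\bs G(\beta)\bs t\big]^l .
\]
Every derivative $D^l\bs f(\bs\lambda)$ with $l\ge1$ is polynomial in $\bs q(\bs\lambda)$. Since $\bs\xi(0)$ and $\bs G(0)$ vanish, the coefficient of $\beta^i$ on the right involves only coefficients of $\bs t$ of order less than $i$. Induction gives ($*$).

Call a subspace of $\RR^J\times\cZ$ \emph{good} if $P(\beta,\bs t(\beta,\bs\delta,\bs\lambda))=0$ for all its points and all $\beta\in[0,1)$. By analyticity, this is equivalent to the vanishing of all Taylor coefficients at $\beta=0$. Let $\cU^*$ be a good subspace of largest dimension among those containing $\cU$. Let $\cD_1$ and $\cL$ be its projections on $\RR^J$ and $\cZ$, and put $\cD\coloneqq\cD_1+\spn\bs f(\cL)$. Then (a) holds.

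\medskip
\textit{Step 1: $\cU^*=\cD\times\cL$.} By ($*$), each Taylor coefficient of $P(\beta,\bs t(\beta,\bs\delta,\bs\lambda))$ has the form $\Phi(\bs\delta+\bs f(\bs\lambda),\bs q(\bs\lambda))$ for a polynomial $\Phi$. It vanishes on $\cU^*$. Lemma \ref{lem:static} with $\cW=\cU^*$ shows that $\Phi(\bs z,\bs q(\bs\lambda))=0$ for all $\bs z\in\cD$ and $\bs\lambda\in\cL$. If $(\bs\delta,\bs\lambda)\in\cD\times\cL$, then $\bs\delta+\bs f(\bs\lambda)\in\cD$. So $\cD\times\cL$ is good. It contains $\cU^*$, and maximality gives equality.

\medskip
\textit{Step 2: $\bs G(\beta)\cD\subseteq\cL$ for all $\beta\in[0,1)$.} Otherwise, let $j\ge1$ be the smallest index with $\bs G^{(j)}\cD\not\subseteq\cL$. Then $\cL'\coloneqq\cL+\bs G^{(j)}\cD$ is strictly larger than $\cL$. Let $N$ be the degree of $P$ in $\bs t$. For $\bs a\in\RR^J$ and $\bs b\in\cZ$, define
\[
\Lambda(\beta,\bs a,\bs b)\coloneqq\beta^{jN}P\Big(\beta,\ \beta^{-j}\bs a+\bs\sigma\Big(\beta,\ \bs b+\sum_{i>j}\beta^{i-j}\bs G^{(i)}\bs a\Big)\Big).
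\]
The factor $\beta^{jN}$ clears all negative powers, so $\Lambda$ extends analytically to $\beta\in(-1,1)$. By ($*$), its Taylor coefficients at $\beta=0$ are polynomials in $(\bs a,\bs f(\bs b),\bs q(\bs b))$. For $\beta\in(0,1)$, equation \eqref{eq:shift} gives
\begin{equation}\label{eq:change}
\Lambda(\beta,\bs a,\bs b)=\beta^{jN}P(\beta,\bs t(\beta,\bs\delta,\bs\lambda)),\quad\text{where }\ \bs\delta=\beta^{-j}\bs a,\ \ \bs\lambda=\bs b-\sum_{i=1}^{j}\beta^{i-j}\bs G^{(i)}\bs a .
\end{equation}
Let $\cW\coloneqq\{(\bs a,\bs b):\bs a\in\cD,\ \bs b-\bs G^{(j)}\bs a\in\cL\}$. On $\cW$, the pair $(\bs\delta,\bs\lambda)$ in \eqref{eq:change} lies in $\cD\times\cL$, because $\bs G^{(i)}\cD\subseteq\cL$ for $i<j$. By Step 1, $\Lambda$ vanishes on $\cW$, and hence so do its Taylor coefficients. The projections of $\cW$ are $\cD$ and $\cL'$. By Lemma \ref{lem:static}, the Taylor coefficients, and therefore $\Lambda$, vanish on $\cD\times\cL'$.

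For each $\beta\in(0,1)$, the change of variables in \eqref{eq:change} maps $\cD\times\cL'$ onto itself. Thus $\cD\times\cL'$ is good, with $\beta=0$ covered by continuity. This contradicts the maximality of $\cU^*$.

\medskip
\textit{Step 3: parts (b) and (c).} Fix $(\bs\delta,\bs\lambda)\in\cD\times\cL$. By (a) and Step 2, the map $\bs t\mapsto\bs\delta+\bs f(\bs\lambda+\bs G(\beta)\bs t)$ sends $\cD$ into itself. For small $\beta$ it is a contraction, since $\bs f$ is Lipschitz and $\bs G(0)=\bs O$. So its fixed point lies in $\cD$ for small $\beta$, and by analyticity for all $\beta\in[0,1)$. Then $\bs\ell=\bs\lambda+\bs G(\beta)\bs t\in\cL$, which proves (b).

For $\bs\delta\in\cD$ and $\beta\in[0,1)$, take $\bs\lambda=-\bs G(\beta)\bs\delta$, which lies in $\cL$. By \eqref{eq:shift}, $\bs t(\beta,\bs\delta,\bs\lambda)=\bs\delta$, so $P(\beta,\bs\delta)=0$. Since $P$ is a polynomial, this holds for all real $\beta$, which proves (c). \qed

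\subsection{Proof of Lemma \ref{lem:twins}}

Suppose $\bs\mu\t\bs 1=0$ and $\bs\mu\t\bs t(\beta,\bs U)=0$ on $[0,1)\times\cU$. We must show that $\bs\mu=\bs 0$. Lemma \ref{lem:closure} with $P=\bs\mu\t\bs t$ gives a subspace $\cL$ that contains every $\bs\ell(\beta,\bs U)$ and satisfies
\begin{equation}\label{eq:linrel}
\sum_x\mu_xf_x(\bs\lambda)=0\quad\text{for all }\bs\lambda\in\cL .
\end{equation}
The log odds are $\ell_k(x)-\ell_K(x)$. As there are no twins, the list of linear forms $(\lambda_k(x))_k$ on $\cL$ is not a permutation of $(\lambda_k(x'))_k$ for any $x\ne x'$. Because $\bs\mu\t\bs 1=0$, it suffices to show that $\mu_x=0$ for all states but one.

(a) Here $f_x(\bs\lambda)=\log\cosh\lambda_1(x)$, and the forms $\lambda_1(x)\pm\lambda_1(x')$ are nonzero on $\cL$ for $x\ne x'$. Pick $\bs\lambda\in\cL$ at which the numbers $a_x=|\lambda_1(x)|$ are distinct. Differentiating \eqref{eq:linrel} along $\tau\bs\lambda$ gives $\sum_x\mu_xa_x\tanh(\tau a_x)=0$ for real $\tau$, and hence as an identity of meromorphic functions. If some $\mu_xa_x\ne0$, take such an $x$ with the largest $a_x$. Its term has a pole at $\tau=\mathrm i\pi/(2a_x)$, where the other nonzero terms are finite, which is impossible. So $\mu_x=0$ unless $a_x=0$, and at most one state has $a_x=0$.

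(b) Use the ring $\mathcal A$ with $\cW=\cL$. Call $x$ \emph{regular} if the forms $\alpha_k=\lambda_k(x)-\lambda_K(x)$, $k<K$, are linearly independent over $\mathbb Q$ on $\cL$. By hypothesis, at most one state is not regular.

If $x$ is regular, then $Z_x$ is irreducible. To see this, extend the $\alpha_k$ to a basis of the rational span of $\Gamma$. Divide this basis by a positive integer $N$ chosen so that the group $\Gamma'$ it then generates contains $\Gamma$. In the Laurent ring of $\Gamma'$, the element $Z_x$ is a unit times $1+Y_1^N+\cdots+Y_{K-1}^N$. Because $K\ge3$, the polynomial $1+Y_1^N+\cdots+Y_{K-2}^N$ is nonconstant and squarefree. Eisenstein's criterion in $Y_{K-1}$ therefore shows that $1+Y_1^N+\cdots+Y_{K-1}^N$ is irreducible. It is not a monomial, so it remains irreducible in the Laurent ring. Thus in any factorization of $Z_x$ in $\mathcal A$, one factor is a single term, which is a unit of $\mathcal A$.

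Next, a regular $Z_x$ divides no other $Z_{x'}$. The Newton polytope of a product is the Minkowski sum of those of its factors. If $Z_x$ divided $Z_{x'}$, the polytope of $Z_{x'}$ would have dimension at least $K-1$. Then $x'$ would be regular, $Z_{x'}$ would be irreducible, and $Z_{x'}$ would be a unit times $Z_x$. The $K$ exponents of $Z_{x'}$ would be a translate of those of $Z_x$. Both sets of exponents sum to zero, so they would coincide, which we have excluded.

By \eqref{eq:linrel}, $\sum_x\mu_x\log Z_x$ is constant. Lemma \ref{lem:poles} with $\phi=Z_x$ now gives $\mu_x=0$ for every regular $x$. \qed

\subsection{Proof of Proposition \ref{prop:point}}\label{app:point}

If $m=0$, every $h_i$ is a constant that vanishes at $\beta_0$, and Proposition \ref{prop:canon}(c) applies. For $m\ge1$, regard $g_i(\cdot\,;\bs V)$ as a polynomial of formal degree $\eta_i-1$, with leading coefficient $a_i(\bs V)$. Define
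\[
\rho(\beta,\bs V)\coloneqq
\begin{cases}
a_1(\bs V)\,a_2(\bs V)\operatorname{Res}(g_1,g_2) & \text{if } m\ge2,\\
a_1(\bs V)\,g_1(\beta;\bs V)\operatorname{Disc}(g_1) & \text{if } m=1.
\end{cases}
\]
The resultant is taken to be one if either degree is zero, and the discriminant is taken to be one if the degree is at most one. The coefficients of $g_1,\ldots,g_m$ are linearly independent linear forms in $\bs V$ that vanish at $\bs 1$. Hence $\rho$ is a nonzero polynomial, and it is unchanged when a constant vector is added to $\bs V$.

Suppose $\rho(\beta_0,\bs V)\ne0$ at the true parameter. If $m\ge2$, then $g_1$ and $g_2$ have no common root, so $\cB=\{\beta_0\}$ by \eqref{eq:factor} and Proposition \ref{prop:canon}(a). The claim about the payoff follows from Lemma \ref{lem:pencil}. If $m=1$, then $g_1$ has $\eta_1-1$ distinct complex roots, none equal to $\beta_0$, and $h_i\equiv0$ for $i\ge2$. This gives (b).

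It remains to study the zeros of $\varphi(\beta,\bs U)\coloneqq\rho(\beta,\bs V(\beta,\bs U))$, which is real analytic on $(-1,1)\times\cU$. Let $N$ be the degree of $\rho$ in $\bs V$, and put
\[
P(\beta,\bs t)\coloneqq\det(\bs I-\beta\bar{\bs Q})^N\,\rho\big(\beta,(\bs I-\beta\bar{\bs Q})^{-1}\bs t\big).
\]
This is a nonzero polynomial. Since $(\bs I-\beta\bar{\bs Q})^{-1}\bs 1=(1-\beta)^{-1}\bs 1$, it is unchanged when a constant vector is added to $\bs t$, and $P(\beta,\bs t(\beta,\bs U))=\det(\bs I-\beta\bar{\bs Q})^N\varphi(\beta,\bs U)$.

Suppose $\varphi$ vanished on $[0,1)\times\cU$. By Lemma \ref{lem:closure}, $P$ would vanish on $\RR\times\cD$ for a subspace $\cD$ containing every $\bs t(\beta,\bs U)$. It would then vanish on $\RR\times(\cD+\spn\{\bs 1\})$, which is $\RR\times\RR^J$ by Assumption \ref{as:span}. This is a contradiction.

So there is $\bs U^*\in\cU$ for which $\varphi(\cdot,\bs U^*)$ is not identically zero. Let $\mathcal N$ be the set of its zeros in $[0,1)$. By analyticity on $(-1,1)$, $\mathcal N$ has no limit point in $[0,1)$. For $\beta_0\notin\mathcal N$, the function $\varphi(\beta_0,\cdot)$ is analytic and not identically zero on $\cU$, so its zero set is closed and null. The zero set of $\varphi$ in $[0,1)\times\cU$ is closed and null for the same reason. \qed

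\end{document}
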